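\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{\mathbb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the diameter bounds for Tukey's median set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How far apart can two deepest points of a sample be? For Gaussian samples of size $n$, Minsker and Shen bounded the diameter of the set of points whose Tukey depth is within $\eps$ of the maximum. When $\eps=0$, their rates are $o_P(n^{-1/2})$ in general and $O_P(n^{-3/4}\log^{1/2}n)$ in the plane. Their proof rests on a Koml\'os--Major--Tusn\'ady coupling and on a uniqueness theorem for the limiting depth process. We give a short proof that uses neither and yields the stronger bound $O_P(\eps+n^{-1}\log n)$ in every fixed dimension. In particular, the set of Tukey's medians is smaller than was conjectured. The idea is to compare a depth region with the first empty one. The rate then comes from spacings of order statistics, and weak convergence is needed only to control a constant.
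\end{abstract}
\maketitle

\section{Introduction}

The median of a univariate sample need not be unique, but this rarely matters, since two central order statistics are typically at distance of order $1/n$. This paper concerns the same issue for the multivariate median based on the halfspace depth of \citet{tukey} and \citet{dg}. The \emph{depth} of $z\in\mb R^d$ with respect to a probability measure $P$ is
\[
D_P(z)=\inf_{\|v\|_2=1}P\{x:\ \dotp{x}{v}\geq\dotp{z}{v}\}.
\]
Given a sample $X_1,\ldots,X_n$ from $P$ with empirical measure $P_n$, write $D_n=D_{P_n}$ and $\wh d_n=\max_z D_n(z)$. The \emph{central regions} are the convex sets
\[
R_n(\eps)=\{z\in\mb R^d:\ D_n(z)\geq \wh d_n-\eps\},\qquad \eps\geq0.
\]
The smallest one, $R_n(0)$, is Tukey's median set, and its barycenter $\wh\mu_n$ is Tukey's median. The larger regions confine the median when a part of the sample is corrupted. Both facts lead to the question: \emph{how large is $R_n(\eps)$ when $\eps$ is small?}

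The fluctuations of $\wh\mu_n$ are of order $n^{-1/2}$; their limit law was studied by \citet{nolan}, \citet{bh} and \citet{masse}. Concentration bounds for the median \citep{cgr} and for depth regions \citep{brunel} operate on the same scale. \citet{ms} went below this scale and showed that for Gaussian data the diameter of $R_n(0)$ is $o_P(n^{-1/2})$, with a polynomial improvement when $d=2$. They approximate the rescaled depth function by a concave transform of a Brownian bridge. The approximation error becomes a part of their final bound, so they need a strong approximation, which they obtain from a theorem of \citet{kolt} by constructing a Haar expansion on the surface of a cube. They also use Talagrand's inequality and the theorem of \citet{masse} that the limiting concave function has a unique maximizer.

We give a proof that needs none of these ingredients. A deterministic inequality (Lemma \ref{lem:diam}) bounds the diameter by a spacing of sample quantiles divided by a number $\kappa$. The spacing supplies the rate. It remains to keep $\kappa$ away from zero, a qualitative task for which Donsker's theorem and one property of the Brownian bridge (Lemma \ref{lem:position}) suffice. We prove this property in full; it takes a paragraph for $d=2$ and about a page in general. The outcome is a single estimate, Theorem \ref{th:main}, which implies and improves all three parts of the theorem of Minsker and Shen.

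Several ideas are borrowed. The description of depth regions by directional quantiles is that of \citet{km} and \citet{brunel}; Lemma 6 of the arXiv version of the latter paper is a perturbation bound for regions that contain a fixed ball. The optimality condition behind the definition of $\kappa$ is classical in Chebyshev approximation \citep{cheney}, and $\kappa$ is a relative of the strong uniqueness constant of \citet{ns}. In the plane, Minsker and Shen, building on Nolan and Mass\'e, already obtain a linear bound by showing that the minimizing directions of the limit process surround the origin. We keep their argument for excluding antipodal directions.

\subsection{Notation}

The dimension $d\geq2$ is fixed and $n\to\infty$. We write $S$ for the unit sphere in $\mb R^d$, and $C(S)$ for the space of continuous functions on $S$ with the uniform norm $\|\cdot\|_\infty$. On $S$ we use the metric
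\[
\rho(u,v)=\frac{1}{2\pi}\arccos\dotp{u}{v}
\]
and the caps $B(w,\delta)=\{u\in S:\rho(u,w)\leq\delta\}$. The standard normal distribution function and density are $\Phi$ and $\phi$, the operator norm of a matrix is $\|\cdot\|$, and $x_+=\max(x,0)$. The constant $C$ may change from line to line.

\section{Main results}

Let $X_1,\ldots,X_n$ be independent $N(\mu,I_d)$ vectors and let $\eps_n\in[0,1/2)$. Theorem 2.2 of \citet{ms} consists of the following claims.\footnote{An earlier version of their paper has only (ii) and (iii), the latter with $\log^{3/2}n$ in place of $\log^{1/2}n$.}
\begin{enumerate}
\item[(i)] If $d\geq3$, then $\diam R_n(\eps_n)\leq n^{-1/2}+O_P\big(\eps_n\vee n^{-\frac12-\frac1{2(d-1)}}\log^{3/2}n\big)$.
\item[(ii)] If $d\geq3$ and $\eps_n=o(n^{-1/2})$, then $\diam R_n(\eps_n)=o_P(n^{-1/2})$.
\item[(iii)] If $d=2$, then $\diam R_n(\eps_n)=O_P\big(\eps_n\vee n^{-3/4}\log^{1/2}n\big)$.
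\end{enumerate}

\begin{remark}
Claim (i) is printed there with an equality sign, but an upper bound is what is meant and proved. Also, (i) and (iii) must be read with the condition $\sup_n\eps_n<1/2$. Indeed, $D_n$ converges uniformly to the positive function $1-\Phi(\|z-\mu\|_2)$. If $\eps_n\to1/2$ along a subsequence, then $\wh d_n-\eps_n\to0$ and $\diam R_n(\eps_n)\to\infty$ in probability along it, so neither claim can hold.
\end{remark}

\subsection{Diameter of the central regions}

Our main result is the following.

\begin{theorem}
\label{th:main}
Let $X_1,\ldots,X_n$ be independent $N(\mu,I_d)$ vectors, where $d\geq2$. For every $\bar\eps\in[0,1/2)$,
\[
\sup_{0\leq\eps\leq\bar\eps}\ \frac{\diam R_n(\eps)}{\eps+n^{-1}\log n}=O_P(1).
\]
\end{theorem}

Claims (i), (ii) and (iii) follow at once, because $n^{-1}\log n=o(n^{-3/4})$ and $\frac12+\frac1{2(d-1)}\leq\frac34$ for $d\geq3$. The case $\eps=0$ deserves a separate statement.

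\begin{corollary}[Tukey's median set]
\label{cor:set}
In every dimension $d\geq2$, $\diam R_n(0)=O_P(n^{-1}\log n)$.
\end{corollary}

\subsection{Adversarial contamination framework}

Suppose that $Y_1,\ldots,Y_n$ is obtained by changing at most $n\eps_n$ of the observations in an arbitrary way, and let $\wh\mu_n^Y$ be Tukey's median of the new sample. The reduction used by Minsker and Shen now gives the following bound.

\begin{corollary}[Displacement of the median]
\label{cor:contamination}
If the $X_i$ are independent $N(\mu,\Sigma)$ vectors with $\Sigma$ non-singular, and $\sup_n\eps_n<1/4$, then
\[
\|\wh\mu_n^Y-\wh\mu_n\|_2\leq\|\Sigma\|^{1/2}\,O_P(\eps_n+n^{-1}\log n).
\]
\end{corollary}

\begin{proof}
The two depth functions differ by at most $\eps_n$ everywhere, so both medians lie in $R_n(2\eps_n)$. This set is the image under $z\mapsto\mu+\Sigma^{1/2}z$ of the corresponding region for the sample $\Sigma^{-1/2}(X_i-\mu)$, to which Theorem \ref{th:main} applies.
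\end{proof}

The remaining part of the estimation error, $\|\wh\mu_n-\mu\|_2$, is handled by the effective rank bound of \citet[Theorem 2.1]{ms}. That bound plays no role in the proof of Theorem \ref{th:main}. For completeness, Appendix \ref{app:rank} gives an elementary derivation of it.

\subsection{Proof of Theorem \ref{th:main}}

\textbf{Overview of the proof.}
A depth region is defined by one linear constraint for each direction. One level above the maximal depth, these constraints have no solution, and $R_n(\eps)$ is obtained by relaxing each of them by $O_P(\eps+n^{-1}\log n)$. A slight relaxation of an infeasible system has a small solution set, unless the directions responsible for the infeasibility lie close to a hyperplane. We first make this precise, then estimate the quantiles, and finally exclude the degenerate case by passing to the limit.

\medskip
\noindent\textbf{Step 1: a deterministic inequality.}
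For $f\in C(S)$, let
\[
Q(f)=\{y\in\mb R^d:\ \dotp{y}{v}\leq f(v)\text{ for all }v\in S\}.
\]
Let $z\in\mb R^d$ and let $\nu$ be a probability measure on $S$. Call the pair $(z,\nu)$ \emph{optimal for $f$} if $\nu$ has mean zero and is supported on the minimizers of $f-\dotp{z}{\cdot}$. Equivalently,
\begin{equation}
\label{eq:optimal}
\int v\,d\nu(v)=0\qquad\text{and}\qquad f(v)-\dotp{z}{v}\geq\int f\,d\nu\quad\text{for all }v\in S.
\end{equation}

An optimal pair always exists. The continuous function $W(z)=\min_{v}\{f(v)-\dotp{z}{v}\}$ is at most $\|f\|_\infty-\|z\|_2$, so it has a maximizer $z$. Let $V$ be the compact set of minimizers of $f-\dotp{z}{\cdot}$. If $0$ were outside the convex hull of $V$, some vector $b$ would satisfy $\dotp{b}{v}\leq-1$ on a neighborhood of $V$, and we would have $W(z+tb)>W(z)$ for small $t>0$. Hence $V$ carries a probability measure with mean zero.

Define
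\[
\kappa(f)=\inf\Big\{\int\dotp{\theta}{v}_+\,d\nu(v):\ (z,\nu)\text{ is optimal for }f,\ \theta\in S\Big\}.
\]
Note that $\kappa(af+c)=\kappa(f)$ for constants $a>0$ and $c\in\mb R$.

\begin{lemma}
\label{lem:diam}
\begin{enumerate}
\item[(a)] If $f,g\in C(S)$ and $Q(f)=\emptyset$, then $\kappa(f)\diam Q(g)\leq2\|g-f\|_\infty$.
\item[(b)] The infimum defining $\kappa$ is attained, and $\kappa$ is lower semicontinuous on $C(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(z,\nu)$ be optimal for $f$. Since $z\notin Q(f)$, the minimum of $f-\dotp{z}{\cdot}$ is negative. Thus for $y\in Q(g)$ and $v$ in the support of $\nu$,
\[
\dotp{y-z}{v}\leq g(v)-f(v)\leq\|g-f\|_\infty.
\]
Integrating positive parts gives $\kappa(f)\|y-z\|_2\leq\|g-f\|_\infty$.

(b) Let $f_j\to f$, let $(z_j,\nu_j)$ be optimal for $f_j$, and let $\theta_j\in S$. By \eqref{eq:optimal}, $\|z_j\|_2\leq2\|f_j\|_\infty$. Hence $(z_j,\nu_j,\theta_j)$ converges along a subsequence, the measures converging weakly. Both \eqref{eq:optimal} and the integral $\int\dotp{\theta_j}{v}_+\,d\nu_j$ pass to the limit. This proves semicontinuity, and the choice $f_j=f$ proves attainment.
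\end{proof}

\noindent\textbf{Step 2: directional quantiles.}
Assume from now on that $\mu=0$ and $n\geq2$. Let $q_j(v)$ be the $j$-th largest of the numbers $\dotp{X_1}{v},\ldots,\dotp{X_n}{v}$. Then $q_j\in C(S)$, and $D_n(y)\geq j/n$ if and only if $y\in Q(q_j)$. Put $k=n\wh d_n$, an integer that is almost surely less than $n$. Whenever $k-\lfloor n\eps\rfloor\geq1$,
\begin{equation}
\label{eq:regions}
Q(q_{k+1})=\emptyset\qquad\text{and}\qquad R_n(\eps)=Q\big(q_{k-\lfloor n\eps\rfloor}\big).
\end{equation}

Let $F_n(t,v)=\sqrt n\,(P_n-P)\{x:\dotp{x}{v}\geq t\}$. We use two textbook facts, which hold because halfspaces and slabs form Vapnik--Chervonenkis classes.
\begin{enumerate}
\item[(E1)] \emph{Donsker's theorem} (\citealp{dudley}; \citealp[Chapters 2.5, 2.6]{vw}). We have $\sup_{t,v}|F_n(t,v)|=O_P(1)$, and $\sup_{|t|\leq t_n,\,v}|F_n(t,v)-F_n(0,v)|=o_P(1)$ whenever $t_n\to0$. Moreover, $F_n(0,\cdot)$ converges weakly in the uniform norm to the Brownian bridge $G$, the centered Gaussian process on $S$ with continuous paths and
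\[
\mb E\,G(u)G(v)=P\{x:\dotp{x}{u}\geq0,\ \dotp{x}{v}\geq0\}-\tfrac14=\tfrac14-\rho(u,v).
\]
\item[(E2)] \emph{The relative deviation inequality} of Vapnik and Chervonenkis \citep[see][Section 5.1]{bbl}. There is $C=C(d)$ such that, with probability tending to one, $P(A)\leq2P_n(A)+Cn^{-1}\log n$ for all slabs $A=\{x:s<\dotp{x}{v}<t\}$.
\end{enumerate}

\begin{lemma}
\label{lem:quantiles}
\begin{enumerate}
\item[(a)] The functions $f_n=\sqrt n\,\big(\phi(0)\,q_{k+1}+\frac kn-\frac12\big)$ converge weakly to $G$ in $C(S)$.
\item[(b)] There is $C=C(d,\bar\eps)$ such that, with probability tending to one, $k-\lfloor n\bar\eps\rfloor\geq1$ and
\[
\|q_{k-\lfloor n\eps\rfloor}-q_{k+1}\|_\infty\leq C(\eps+n^{-1}\log n)\quad\text{for all }\eps\in[0,\bar\eps].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (E1), $\sup_z|D_n(z)-D_P(z)|=O_P(n^{-1/2})$, so $k/n=1/2+O_P(n^{-1/2})$. Almost surely no hyperplane contains more than $d$ observations, so the halfspace $\{x:\dotp{x}{v}\geq q_j(v)\}$ contains between $j$ and $j+d$ of them. In other words, uniformly in $j$ and $v$,
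\begin{equation}
\label{eq:quantile}
\Phi(q_j(v))=1-\frac jn+\frac{F_n(q_j(v),v)}{\sqrt n}+O\Big(\frac1n\Big).
\end{equation}

(a) For $j=k+1$, this gives $\|q_{k+1}\|_\infty=O_P(n^{-1/2})$. Substituting $\Phi(t)=\frac12+\phi(0)t+O(|t|^3)$ in \eqref{eq:quantile} and using (E1), we get
\[
f_n(v)=F_n(q_{k+1}(v),v)+o_P(1)=F_n(0,v)+o_P(1)
\]
uniformly in $v$.

(b) Fix $a$ with $\Phi(a)>\frac12+\bar\eps$. With probability tending to one, $k-\lfloor n\bar\eps\rfloor\geq1$ and, by \eqref{eq:quantile}, $-a\leq q_{k+1}\leq q_{k-\lfloor n\bar\eps\rfloor}\leq a$ on $S$. The slab $A=\{x:q_{k+1}(v)<\dotp{x}{v}<q_{k-\lfloor n\eps\rfloor}(v)\}$ contains at most $n\eps$ observations. Hence (E2) gives, for all $v$ and all $\eps\leq\bar\eps$ at once,
\[
\phi(a)\big(q_{k-\lfloor n\eps\rfloor}(v)-q_{k+1}(v)\big)\leq P(A)\leq2\eps+Cn^{-1}\log n.\qedhere
\]
\end{proof}

\noindent\textbf{Step 3: passing to the limit.}
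We need one property of $G$, which is proved in Appendix \ref{app:position}.

\begin{lemma}
\label{lem:position}
Almost surely, for every $z\in\mb R^d$, any $m\leq d$ distinct minimizers of $G-\dotp{z}{\cdot}$ on $S$ are linearly independent.
\end{lemma}

It implies that $\kappa(G)>0$ almost surely. Indeed, suppose that $\kappa(G)=0$, with the infimum attained at $(z,\nu)$ and $\theta$. Since $\nu$ has mean zero, it is supported on the hyperplane $\theta^\perp$. By Carath\'eodory's theorem in this $(d-1)$-dimensional space, $0$ is a convex combination of at most $d$ distinct minimizers of $G-\dotp{z}{\cdot}$, which the lemma excludes.

The sets $\{f:\kappa(f)\leq c\}$ are closed by Lemma \ref{lem:diam}(b), and $\kappa(q_{k+1})=\kappa(f_n)$. Lemma \ref{lem:quantiles}(a) and the portmanteau theorem therefore give
\[
\limsup_{n\to\infty}\mb P\big(\kappa(q_{k+1})\leq c\big)\leq\mb P\big(\kappa(G)\leq c\big),
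\]
and the right side tends to $0$ as $c\downarrow0$. If $\kappa(q_{k+1})>c$ and the event of Lemma \ref{lem:quantiles}(b) occurs, then \eqref{eq:regions} and Lemma \ref{lem:diam}(a) yield
\[
\diam R_n(\eps)\leq\frac{2\,\|q_{k-\lfloor n\eps\rfloor}-q_{k+1}\|_\infty}{\kappa(q_{k+1})}\leq\frac{2C}{c}\,(\eps+n^{-1}\log n)\quad\text{for all }\eps\in[0,\bar\eps].
\]
This proves the theorem. \qed

\section{Discussion}

The depth function is close to its Gaussian limit only up to an error much larger than the gap between consecutive depth levels. By comparing two levels of the same sample, we keep that error out of the bound. This is why the simpler argument also gives a better rate.

\citet[Section 4]{ms} conjectured that, up to logarithmic factors, $\diam R_n(0)$ is of order $n^{-3/4}$ for $d=2$ and $n^{-\frac12-\frac1{2(d-1)}}$ for $d\geq3$. Corollary \ref{cor:set} disproves both conjectures. On the other hand, their Corollary 3.1 gives $\diam R_n(\eps)\geq c\eps$ with high probability once $\eps$ exceeds a large multiple of $n^{-1}\log n$. In that range, Theorem \ref{th:main} is therefore sharp in every dimension.

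Two questions remain. \emph{Can the logarithm in Corollary \ref{cor:set} be removed?} It enters only because we bound the spacings in all directions, whereas Lemma \ref{lem:diam}(a) uses them only on the support of $\nu$. \emph{How does the constant depend on $d$?} Like (i)--(iii), our theorem is a statement about fixed dimension. A quantitative lower bound for $\kappa(q_{k+1})$ would be needed to let $d$ grow.

\begin{thebibliography}{99}

\bibitem[Abramson and Evans(2014)]{ae}
Abramson, J. and Evans, S. N. (2014). Lipschitz minorants of Brownian motion and L\'evy processes. \emph{Probab. Theory Related Fields}, 158:809--857.

\bibitem[Bai and He(1999)]{bh}
Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. \emph{Ann. Statist.}, 27:1616--1637.

\bibitem[Boucheron et~al.(2005)]{bbl}
Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375.

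\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Brunel(2019)]{brunel}
Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. \emph{Probab. Theory Related Fields}, 173:1165--1196. arXiv:1605.09456.

\bibitem[Chen et~al.(2018)]{cgr}
Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46:1932--1960.

\bibitem[Cheney(1966)]{cheney}
Cheney, E. W. (1966). \emph{Introduction to Approximation Theory}. McGraw-Hill.

\bibitem[Donoho and Gasko(1992)]{dg}
Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.}, 20:1803--1827.

\bibitem[Dudley(1978)]{dudley}
Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6:899--929.

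\bibitem[Joag-Dev et~al.(1983)]{jpp}
Joag-Dev, K., Perlman, M. D., and Pitt, L. D. (1983). Association of normal random variables and Slepian's inequality. \emph{Ann. Probab.}, 11:451--455.

\bibitem[Koltchinskii(1994)]{kolt}
Koltchinskii, V. I. (1994). Koml\'os--Major--Tusn\'ady approximation for the general empirical process and Haar expansions of classes of functions. \emph{J. Theoret. Probab.}, 7:73--118.

\bibitem[Kong and Mizera(2012)]{km}
Kong, L. and Mizera, I. (2012). Quantile tomography: using quantiles with multivariate data. \emph{Statist. Sinica}, 22:1589--1610.

\bibitem[Laurent and Massart(2000)]{lm}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.

\bibitem[Mass\'e(2002)]{masse}
Mass\'e, J.-C. (2002). Asymptotics for the Tukey median. \emph{J. Multivariate Anal.}, 81:286--300.

\bibitem[Minsker and Shen(2024)]{ms}
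Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

\bibitem[Molchan(1999)]{molchan}
Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.}, 205:97--111.

\bibitem[Newman and Shapiro(1963)]{ns}
Newman, D. J. and Shapiro, H. S. (1963). Some theorems on \v{C}eby\v{s}ev approximation. \emph{Duke Math. J.}, 30:673--681.

\bibitem[Nolan(1999)]{nolan}
Nolan, D. (1999). On min-max majority and deepest points. \emph{Statist. Probab. Lett.}, 43:325--333.

\bibitem[Tukey(1975)]{tukey}
Tukey, J. W. (1975). Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, vol.~2, pages 523--531.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

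\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:position}}
\label{app:position}

\noindent\textbf{Antipodal points, and the case $d=2$.}
The covariance formula shows that $G(-v)=-G(v)$. If the odd function $G-\dotp{z}{\cdot}$ has two antipodal minimizers, then it vanishes identically, so $G$ is linear. This has probability zero: for three unit vectors with $v_1+v_2+v_3=0$, the Gaussian variable $G(v_1)+G(v_2)+G(v_3)$ has variance $\frac34+6(\frac14-\frac13)>0$. Two distinct unit vectors that are not antipodal are linearly independent, so the lemma is proved for $d=2$.

\medskip
For general $d$, we remove $z$ from the problem by considering the sets
\[
\Lambda_L=\{u\in S:\ G(v)-G(u)+L\rho(u,v)\geq0\text{ for all }v\in S\},\qquad L>0.
\]
They increase with $L$, and every minimizer of $G-\dotp{z}{\cdot}$ belongs to $\Lambda_L$ once $L\geq2\pi\|z\|_2$. We show that $\Lambda_L$ meets $m$ separated small caps with probability at most a constant times the product of their areas, and therefore avoids the null set of linearly dependent configurations. The set $\Lambda_L$ is the contact set of the Lipschitz minorant of $G$; for Brownian motion on the line, \citet{ae} showed by other methods that the analogous set is discrete. Averaging over the location of an extremum, as we do below, is a device familiar from \citet{molchan}.

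We use three standard Gaussian facts.
\begin{enumerate}
\item[(G1)] \emph{The Cameron--Martin formula.} If $\eta$ is centered and jointly Gaussian with $G$, then the law of $G$ under the measure $e^{\eta-\mb E\eta^2/2}\,d\mb P$ is the law of $G+\mb E[\eta\,G(\cdot)]$ under $\mb P$.
\item[(G2)] \emph{Gaussian concentration} \citep[Sections 5.4, 5.5]{blm}. Since $G$ is continuous with variance $1/4$, the variable $M=\max_S(-G)$ is integrable and $\mb Ee^{sM}\leq e^{s\mb EM+s^2/8}$ for $s>0$.
\item[(G3)] \emph{Slepian's inequality for blocks} \citep{jpp}. Let $\xi=(\xi_1,\ldots,\xi_m)$ and $\zeta=(\zeta_1,\ldots,\zeta_m)$ be finite-dimensional Gaussian vectors split into blocks, where $\xi_i$ and $\zeta_i$ have the same law for each $i$. Suppose that the covariance of any two coordinates of $\xi$ from different blocks is at most the corresponding covariance for $\zeta$. Then $\mb E\prod_ih_i(\xi_i)\leq\mb E\prod_ih_i(\zeta_i)$ for all continuous, coordinatewise nondecreasing $h_i$ with values in $[0,1]$.\footnote{After smoothing the $h_i$, this is read off the Gaussian interpolation formula: only second derivatives across two different blocks contribute, and they are nonnegative.}
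\end{enumerate}

\medskip
\noindent\textbf{One cap.}
We claim that for all $w\in S$ and $L,\delta>0$,
\begin{equation}
\label{eq:one}
\mb P\big(\Lambda_L\text{ meets }B(w,\delta)\big)\leq C(d)\,\delta^{d-1}e^{2L\,\mb EM}.
\end{equation}
Suppose that $u\in\Lambda_L\cap B(w,\delta)$. If $\rho(v,w)>3\delta$, then the triangle inequality gives
\[
G(v)+2L\rho(v,w)\geq G(u)+L\big(\rho(v,w)-\delta\big)>G(u)+2L\rho(u,w).
\]
So all minimizers of $G+2L\rho(\cdot,w)$ lie in $B(w,3\delta)$. Up to an additive constant, $2L\rho(\cdot,w)$ is the shift in (G1) for $\eta=-2LG(w)$. As $\eta\leq2LM$ and $\mb E\eta^2=L^2$,
\[
\mb P\big(\Lambda_L\text{ meets }B(w,\delta)\big)\leq\mb E\Big[e^{2LM-L^2/2}\,I\{\argmin G\subseteq B(w,3\delta)\}\Big].
\]
The law of $G$ is rotation invariant, so the left side does not depend on $w$. Average over $w\in S$. For a fixed path, the indicator vanishes unless $w$ is within $3\delta$ of one chosen minimizer, so its average is at most $C(d)\delta^{d-1}$. Now (G2) with $s=2L$ gives \eqref{eq:one}.

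\medskip
\noindent\textbf{Several caps.}
Fix $L,\tau>0$ and $2\leq m\leq d$. Let $w_1,\ldots,w_m\in S$ satisfy
\begin{equation}
\label{eq:separated}
\rho(w_i,\pm w_j)\geq3\tau\quad\text{for }i\neq j,
\end{equation}
and let $B_i=B(w_i,\delta)$ with $\delta\leq\tau$. We claim that
\begin{equation}
\label{eq:several}
\mb P\big(\Lambda_L\text{ meets each of }B_1,\ldots,B_m\big)\leq C(d,L,\tau)\,\delta^{m(d-1)}.
\end{equation}

First, there is $K=K(\tau)>0$ such that for $u\in B_i$, $u'\in B_j$ with $i\neq j$, and all $v,v'\in S$,
\begin{equation}
\label{eq:cov}
\mb E\big(G(v)-G(u)\big)\big(G(v')-G(u')\big)\leq K^2\rho(u,v)\rho(u',v').
\end{equation}
Indeed, the left side equals $\rho(u,v')+\rho(v,u')-\rho(u,u')-\rho(v,v')$. By the triangle inequality it is at most $2\min\{\rho(u,v),\rho(u',v')\}$, which suffices if either of these two distances exceeds $\tau/3$. Otherwise, points $x$ and $x'$ on the geodesics from $u$ to $v$ and from $u'$ to $v'$ satisfy $\rho(x,\pm x')\geq\tau/3$. The function $\rho$ is smooth on this compact set of pairs, and \eqref{eq:cov} follows by integrating its mixed second derivative along the two geodesics.

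Next, take copies $G_1,\ldots,G_m$ of $G$ and standard normal variables $\gamma,\gamma_1,\ldots,\gamma_m$, independent of each other and of $G$. For $(u,v)\in B_i\times S$, set
\begin{align*}
\xi_i(u,v)&=G(v)-G(u)+(L+K\gamma_i)\rho(u,v),\\
\zeta_i(u,v)&=G_i(v)-G_i(u)+(L+K\gamma)\rho(u,v).
\end{align*}
The processes $\xi_i$ and $\zeta_i$ have the same law, and \eqref{eq:cov} is exactly the covariance condition in (G3). Therefore
\begin{equation}
\label{eq:slepian}
\mb P\Big(\max_{u\in B_i}\min_{v\in S}\xi_i(u,v)\geq0\text{ for all }i\Big)\leq
\mb P\Big(\max_{u\in B_i}\min_{v\in S}\zeta_i(u,v)\geq0\text{ for all }i\Big).
\end{equation}
In detail, apply (G3) on finite nets of $B_i$ and $S$ with $h_i=\psi(\max_u\min_v\,\cdot\,)$, where $\psi:\mb R\to[0,1]$ is continuous and nondecreasing. Refine the nets, using the continuity of the paths, and then let $\psi$ decrease to the indicator of $[0,\infty)$.

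The event on the left of \eqref{eq:slepian} occurs if $\Lambda_L$ meets every $B_i$ and all $\gamma_i\geq0$. Its probability is thus at least $2^{-m}$ times the probability in \eqref{eq:several}. On the right, the $m$ events are independent given $\gamma$, and \eqref{eq:one} applies to each of them with $L+K|\gamma|$ in place of $L$. So the right side is at most
\[
\big(C(d)\,\delta^{d-1}\big)^m\,\mb E\,e^{2m(L+K|\gamma|)\mb EM}.
\]
The last expectation is finite, which proves \eqref{eq:several}.

\medskip
\noindent\textbf{Conclusion.}
Let $T\subset S^m$ be the set of linearly dependent tuples that satisfy \eqref{eq:separated}. It is compact, and it has measure zero because $m\leq d$. Choose a maximal $\delta$-separated subset of $T$ for the metric $\max_i\rho(w_i,w_i')$, and let $N(\delta)$ be its size. The open balls of radius $\delta/2$ around its points are disjoint and lie in the $\delta$-neighborhood of $T$, whose measure tends to zero with $\delta$. Hence $N(\delta)\delta^{m(d-1)}\to0$. The closed balls of radius $\delta$ are products of caps and cover $T$, so by \eqref{eq:several},
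\[
\mb P\big((\Lambda_L)^m\cap T\neq\emptyset\big)\leq C(d,L,\tau)\,N(\delta)\,\delta^{m(d-1)}\longrightarrow0\quad\text{as }\delta\to0.
\]
Take the union of these null events over $m\leq d$ and over positive integer values of $L$ and $1/\tau$. Almost surely, then, any $m\leq d$ distinct points of $\bigcup_L\Lambda_L$, no two of them antipodal, are linearly independent. The minimizers of $G-\dotp{z}{\cdot}$ lie in this union, and no two of them are antipodal by the first paragraph. \qed

\section{The effective rank bound}
\label{app:rank}

Let the $X_i$ be i.i.d., let the law of $\Sigma^{-1/2}(X_1-\mu)$ be orthogonally invariant, and let $\widetilde\mu_n$ be an affine equivariant estimator. Put $Z=\Sigma^{-1/2}(\widetilde\mu_n-\mu)$. Theorem 2.1 of \citet{ms} says that if $\|Z\|_2\leq b$ with probability at least $1-p$, then for $t>0$,
\[
\|\widetilde\mu_n-\mu\|_2\leq\frac{b}{\sqrt d}\Big(\sqrt{\tr\Sigma}+\sqrt{2t\|\Sigma\|}\Big)
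\]
with probability at least $1-p-e^{-t}$.

As they observe, equivariance makes the law of $Z$ orthogonally invariant, so we may write $Z=\|Z\|_2U$ with $U$ uniform on $S$. They then apply L\'evy's concentration inequality with its sharp constant. The standard comparison with a Gaussian vector, followed by a Chernoff bound as in \citet{lm}, is enough instead. Scale so that $\|\Sigma\|=1$, and let $r=\tr\Sigma$ and $y=\sqrt r+\sqrt{2t}$. A standard normal vector can be written as $g=\|g\|_2U$ with $\|g\|_2$ independent of $U$ and $\mb E\|g\|_2^2=d$. For $0<s<1/2$, Jensen's inequality gives
\[
\mb Ee^{sd\|\Sigma^{1/2}U\|_2^2}\leq\mb Ee^{s\|\Sigma^{1/2}g\|_2^2}=\det(I_d-2s\Sigma)^{-1/2}\leq e^{sr/(1-2s)}.
\]
With $1-2s=\sqrt r/y$, Markov's inequality yields $\mb P(\sqrt d\,\|\Sigma^{1/2}U\|_2>y)\leq e^{-(y-\sqrt r)^2/2}=e^{-t}$. Since $\|\widetilde\mu_n-\mu\|_2=\|Z\|_2\|\Sigma^{1/2}U\|_2$, a union bound finishes the proof. \qed

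\end{document}
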